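# ON A SPECTRAL CONDITION FOR THE DAMPING OF GRADIENT PROCESSES AT CORNERS

Claude

*Autonomous unpublished manuscript*

## 1. The Gradient Process for a Linear Program.

Let $A$ be an $m\times n$ matrix, and consider the problem of maximizing $c'x$ subject to $Ax\le b$, $x\ge0$. Its Lagrangian expression is $c'x+y'(b-Ax)$. Put $N=m+n$ and

$$z=\begin{pmatrix}x\\y\end{pmatrix},\qquad K=\begin{pmatrix}0&-A'\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

The gradient process of Arrow and Hurwicz [1] for this expression is

$$dz_j/dt=\begin{cases}0&\text{if } z_j=0\text{ and }(Kz+q)_j<0,\\ (Kz+q)_j&\text{otherwise.}\end{cases}\tag{1}$$

It has exactly one solution from each initial position $z(0)\ge0$.¹ If $\bar z$ is a saddle-point, the distance function $D(t)=|z(t)-\bar z|^2$ never increases. It need not tend to zero: Samuelson [3] found that the process can oscillate with constant amplitude.

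---
1. Solutions are absolutely continuous and satisfy (1) almost everywhere. See [2], which also covers the ceilings of section 3.

## 2. Oscillations and Corners.

The remedy in [1] is to pass each constraint through a strictly concave function. There is, however, a source of damping in (1) itself. In the appendix to [1], Marschak works at length on the corner rule, which is the first line of (1), and he records a variable that reaches zero and later leaves it. Such encounters can lower $D$ even when the Lagrangian is not modified, and a large program has many corners. We ask **for which constraint matrices the corners alone bring the process close to the saddle-point, in a time that does not grow with the size of the program.**

Loss of energy at a boundary is a known effect. It appears in the rock-paper-scissors game of [4], and it is the basis of the estimates for averaged iterates in [5]. The last iterate may nevertheless fail to converge [6]. The motions that survive in the limit obey linear equations [7], [8]. For random programs of Todd's type [9], Xiong [10] bounds the work of a restarted primal-dual method by a polynomial in the size. These results do not estimate how much oscillation is left in (1) for a prescribed large matrix.

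In what follows the matrix is arbitrary. Chance enters only through the senses of the inequalities and the location of a planted solution. We show that the error becomes small if the linear motion carries a disturbance away from the variable where it began. For (1) this is proved for the time average of the absolute error, from all initial positions at bounded mean square distance. If the variables also have ceilings, it is proved for $D/N$ at every late time. For a class of "homogeneous" matrices, which includes the periodic ones, we obtain a necessary and sufficient condition: the limiting distribution of the singular values of the optimal basis must have no atom.

## 3. Programs with a Given Matrix.

Fix any $A$ with operator norm at most 1. (Dividing all the data by a constant only changes the unit of time.) Fix any nonempty set $I\subseteq\{1,\dots,N\}$. As in [1], its members are called *interior* indices and the others *corner* indices.

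Choose signs $\varepsilon_j=\pm1$ with equal probabilities, and *margins* $d_j$ uniformly in $(0,1)$, all independently. Multiply the rows and columns of $A$ by their signs, so that $K$ is replaced in (1) by $SKS$, where $S=\operatorname{diag}(\varepsilon_j)$. Then determine $\bar z$ and $q$ from

$$\begin{aligned}\bar z_j&=d_j,&(SKS\bar z+q)_j&=0&&(j\in I),\\ \bar z_j&=0,&(SKS\bar z+q)_j&=-d_j&&(j\notin I).\end{aligned}\tag{2}$$

Thus $\bar z$ is a saddle-point.² It is the only one when the *basis*, the submatrix of $A$ with interior rows and columns, is square and nonsingular.

Along with (1) we consider the *process with ceilings*, in which also $dz_j/dt=0$ when $z_j=2$ and the gradient would increase $z_j$. This process stays in the cube $[0,2]^N$. No ceiling is binding at $\bar z$.

Fix $L\ge2$. Our two measures of error are

$$e_1(t)=E\sup\ \frac1t\int_0^t\frac1N\sum_j|z_j(\tau)-\bar z_j|\,d\tau,\qquad e_2(t)=E\sup\ \frac{D(t)}N .\tag{3}$$

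In $e_1$ the supremum is over all solutions of (1) with $D(0)\le L^2N$. In $e_2$ it is over all solutions of the process with ceilings. In both cases the initial position may be chosen after the data are drawn. Since the absolute value in $e_1$ stands inside the integral, an oscillation does not cancel out.

Unless otherwise stated, $C$ denotes positive constants depending on $L$ alone.

---
2. Planting a solution in this way follows [9]. Random senses for the inequalities go back to such work as [11]. The signs do not alter the singular values of $A$ or the magnitudes of its entries.

## 4. Arbitrary Matrices: Damping.

Let $H$ be the principal submatrix of $K$ on $I$. It is skew-symmetric, so $e^{\tau H}$ is orthogonal. The entry $(e^{\tau H})_{jj}$ is the part of a unit disturbance of variable $j$ that is found in the same variable at time $\tau$, when no corner interferes.

**Definition.** The *mean return* up to time $T$ is

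$$R(T)=\frac1{|I|}\sum_{j\in I}\frac1T\int_0^T\big[(e^{\tau H})_{jj}\big]^2\,d\tau .$$

It depends only on the basis and involves no randomness.

**Theorem A.** *For every $A$ with $\|A\|\le1$, every $I$, and every $t\ge1$, the programs (2) satisfy*

$$e_1(t)\le C\left[1+\log\frac1{R(t^{1/4})}\right]^{-1/8}.$$

With ceilings no averaging over time is needed, and the logarithm is replaced by a power.

**Theorem B.** *Under the same assumptions, $e_2(t)\le C\,R(t^{1/4})^{1/16}$.*

The size of the program does not appear in either bound. The proofs are in the Appendix, and their idea is as follows. A variable with a small margin can hardly move to one side of its optimal value. When the mean return is small, the values taken by a variable over a long interval can depend very little on its own margin and sign. So nearly all variables obey the restriction, and they obey it on both sides.

## 5. Arbitrary Matrices: Persistence.

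Write the eigenvalues of $H$ as $i\omega$, and call the numbers $\omega$ the *frequencies*. Apart from zeros, they are the singular values of the basis and their negatives.

**Definition.** The *concentration* $Q(t)$ is $1/N$ times the greatest number of frequencies, counted with multiplicity, in an interval of length $1/t$.

**Theorem C.** *Under the assumptions of Theorem A, with probability at least $1/2$ there is a motion on $[0,t]$ which solves both processes and along which $D$ is constant, with $Q(t)^2N/C\le D\le N$. Moreover,*

$$e_1(t)\ge Q(t)^2/C,\qquad e_2(t)\ge Q(t)^2/C .$$

Since $Q(t)\ge1/N$, neither error tends to zero for a program of fixed size. The question of section 2 must therefore be put to sequences of programs.

## 6. The Homogeneous Case: A Necessary and Sufficient Condition.

**Definition.** A sequence of pairs $(A,I)$ with $\|A\|\le1$ and $N\to\infty$ is *homogeneous* if $I$ can be divided into a fixed number of classes $I_a$, with $|I_a|/N\to\theta_a>0$, and there are probability measures $\mu_a$ such that, for each $\tau$,

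$$\frac1N\sum_{j\in I_a}\big|(e^{\tau H})_{jj}-\hat\mu_a(\tau)\big|\to0,\qquad \hat\mu_a(\tau)=\int e^{i\tau\omega}d\mu_a(\omega).$$

Taking traces shows that the counting measure of the frequencies, divided by $N$, then converges weakly to $\mu=\sum_a\theta_a\mu_a$. Write $\bar e_1(t)$ and $\bar e_2(t)$ for the upper limits of the errors (3) along the sequence.

**Theorem D.** *For a homogeneous sequence, the following statements are equivalent:*

*(a) $\mu$ has no atom;*

*(b) $\bar e_1(t)\to0$ as $t\to\infty$;*

*(c) $\bar e_2(t)\to0$ as $t\to\infty$.*

*Further, $\bar e_2(t)=O(t^{-\alpha})$ for some $\alpha>0$ if and only if the distribution function of $\mu$ is Hölder continuous.*

*Proof.* Here constants may depend on the $\theta_a$. Let $\kappa(t)$ be the supremum of $\mu(J)$ over open intervals $J$ of length $1/t$. It tends to zero exactly when (a) holds. Weak convergence gives $\liminf Q(t)\ge\kappa(t)$. Also

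$$\frac1T\int_0^T|\hat\mu_a|^2d\tau\le\frac eT\int_{-\infty}^{\infty}e^{-\tau^2/T^2}|\hat\mu_a|^2d\tau=e\sqrt\pi\iint e^{-T^2(\omega-\omega')^2/4}d\mu_a\,d\mu_a\le C\kappa(T),$$

so that $\limsup R(T)\le C\kappa(T)$ by dominated convergence. Theorems B and C now give

$$\kappa(t)^2/C\le\bar e_2(t)\le C\kappa(t^{1/4})^{1/16}.$$

This proves the assertions about $\bar e_2$. Theorems A and C give the equivalence of (a) and (b) in the same way. ∎

In the following examples $A$ is scaled to have norm at most 1 and $|I|/N$ has a positive limit. The entries outside the basis are otherwise arbitrary.

(i) *Periodic programs.* Let the basis be block circulant, with a fixed finite list of square blocks $B_l$ and a growing number of periods. The sequence is homogeneous by symmetry. Put $B(\theta)=\sum_lB_le^{il\theta}$. There is an atom at $\omega$ exactly when the trigonometric polynomial $\det(\omega^2-B(\theta)^*B(\theta))$ vanishes identically. For scalar blocks this means that $|B(\theta)|$ is constant, which is impossible if two coefficients are nonzero. Two basic variables in each constraint are thus enough for damping.

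(ii) *Sparse regular programs.* Let the basis be the biadjacency matrix of a regular bipartite graph, of fixed degree at least 2 and with girth tending to infinity. The diagonal entries of each power of $H$ are eventually those of the regular tree, whose spectral measure has a density [12]. Hence (b) and (c) hold.

(iii) *Orthogonal bases.* Here all frequencies are $\pm1$, so (b) and (c) fail. This includes normalized Hadamard matrices, in which every basic variable enters every binding constraint.

Outside the homogeneous class, the distribution of frequencies does not decide the matter. Let all indices be interior, and let $A$ be the $k\times k$ tridiagonal matrix with

$$A_{j,j\pm1}=1/6,\qquad A_{jj}=(3+v_j)/6,\tag{4}$$

where the $v_j$ are independent and uniform on $[-\gamma,\gamma]$, $0\le\gamma<1$. The limiting distribution of frequencies has no atom for any $\gamma$ (see [13]).

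**Theorem E.** *For the matrices (4) with $\gamma=0$, statements (b) and (c) hold. For each $\gamma\in(0,1)$ there is $\beta>0$ such that, for every $t\ge1$ and all sufficiently large $k$, the means of $e_1(t)$ and $e_2(t)$ over $v$ are at least $\beta$.*

An arbitrarily slight irregularity in the coefficients can therefore preserve the oscillation. The cause is Anderson localization, for which we rely on [14]. The connection between continuous spectrum and the escape of *linear* motions is likewise classical; it is the theorem of Ruelle, Amrein, Georgescu and Enss (see [13]).

## 7. Remarks on Computations.

Theorem B carries over to the simplest difference scheme. Put $F(z)=SKSz+q$, and let $z^{r+1}$ be the point of $[0,2]^N$ nearest to $z^r+hF(z^r)$. Then for every $t\ge1$,

$$E\sup_{z^0}\ \sup_{r\ge t/h}\frac{|z^r-\bar z|^2}N\le C\,R(t^{1/4})^{1/16}+60ht.\tag{5}$$

To see this, note that $|F|\le3\sqrt N$ on the cube. The polygon $\tilde z$ through the iterates has velocity $F(z^r)+\nu^r$, where $\nu^r$ is the correction due to projection. Both this velocity and $\nu^r$ have length at most $3\sqrt N$, and $\nu^r\cdot(z^{r+1}-w)\le0$ for all $w$ in the cube. For a solution $z$ with ceilings, skew-symmetry then gives

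$$\tfrac12\tfrac d{d\tau}|\tilde z-z|^2\le|\tilde z-z|\,|z^r-\tilde z|+|\tilde z-z^{r+1}|\,|\nu^r|\le15hN .$$

Start $z$ on the polygon, $t$ units of time before the iterate in question. Theorem B holds for all initial positions at once, and (5) follows.

Under condition (a), then, any given mean square accuracy is reached and kept in all sufficiently large programs of the sequence, with a step and a number of iterations independent of $N$.

The exponents in Theorems A and B are far from those of Theorem C, and we do not claim that they are best possible. Nor have we found a necessary and sufficient condition outside the homogeneous class.

## References

[1] Arrow, K. J., and Hurwicz, L., "On Gradient Methods for Approaching Constrained Maxima," with an appendix by T. Marschak, RAND P-1015, 1957.

[2] Brezis, H., *Opérateurs maximaux monotones*, Amsterdam: North-Holland, 1973.

[3] Samuelson, P. A., "Market Mechanisms and Maximization," RAND P-69, 1949.

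[4] Sandholm, W. H., Dokumacı, E., and Lahkar, R., "The Projection Dynamic and the Replicator Dynamic," *Games and Economic Behavior* 64, 2008.

[5] Nan, T., Das Gupta, S., Iyengar, G., and Kroer, C., "On the O(1/T) Convergence of Alternating Gradient Descent-Ascent in Bilinear Games," arXiv:2510.03855.

[6] Nan, T., Iyengar, G., Kroer, C., and Das Gupta, S., "AltGDA Achieves Global O(1/T) Ergodic Convergence in Matrix Games," arXiv:2609.32995.

[7] Holding, T., and Lestas, I., "Stability and Instability in Saddle Point Dynamics," Parts I and II, *IEEE Transactions on Automatic Control* 66, 2021.

[8] Hauswirth, A., Ortmann, L., Bolognani, S., and Dörfler, F., "Limit Behavior and the Role of Augmentation in Projected Saddle Flows for Convex Optimization," arXiv:2010.09496.

[9] Todd, M. J., "Probabilistic Models for Linear Programming," *Mathematics of Operations Research* 16, 1991.

[10] Xiong, Z., "High-Probability Polynomial-Time Complexity of Restarted PDHG for Linear Programming," arXiv:2501.00728.

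[11] May, J. H., and Smith, R. L., "Random Polytopes: Their Definition, Generation and Aggregate Properties," *Mathematical Programming* 24, 1982.

[12] McKay, B. D., "The Expected Eigenvalue Distribution of a Large Regular Graph," *Linear Algebra and its Applications* 40, 1981.

[13] Aizenman, M., and Warzel, S., *Random Operators*, Providence: American Mathematical Society, 2015.

[14] Kunz, H., and Souillard, B., "Sur le spectre des opérateurs aux différences finies aléatoires," *Communications in Mathematical Physics* 78, 1980.

# APPENDIX

This appendix proves Theorems A, B, C and E. Three known facts about normal variables are used.

*Sudakov's inequality* [A]. If $G$ is a standard normal vector and $\Pi$ is a finite set of points at mutual distances at least $\eta$, then $\eta\sqrt{\log|\Pi|}\le C\,E\max_{\pi\in\Pi}G\cdot\pi$.

*Gebelein's inequality* [B]. If $g,g'$ are jointly normal with correlation $r$, then square-integrable functions of $g$ and of $g'$ have correlation at most $|r|$ in absolute value.

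*Šidák's inequality* [C]. The standard normal measure of an intersection of countably many slabs symmetric about the origin is at least the product of their measures.

## 1. The action of the corners.

Write either process as $\dot z=SKSz+q+\nu$. Almost everywhere, $\nu_j$ is either zero or $-(SKSz+q)_j$. It is positive only if $z_j=0$, and negative only at a ceiling.

Put $\xi=S(z-\bar z)$, and let $p$ be the restriction of $\xi$ to $I$. Define numbers $u_j$ and vectors $a_j\in\mathbb R^I$ as follows.

- For $j\in I$, let $u_j=\varepsilon_j\nu_j$ and let $a_j$ be the $j$th unit vector.
- For $j\notin I$, let $u_j=\xi_j$ and $a_j=(K_{lj})_{l\in I}$.

By (2),

$$\dot p=Hp+\sum_ju_ja_j.\tag{6}$$

Neither $H$ nor the $a_j$ are random. Since $\|K\|\le1$, we have $|a_j|\le1$ and $\|\sum_ja_ja_j'\|\le2$. For $j\in I$ we have $|u_j|\le|(K\xi)_j|$, and hence $|u|^2\le2D$. Finally, an interior $\bar z_j$ is at distance at least $d_j$ from each bound, so

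$$\tfrac12\dot D=(z-\bar z)\cdot\nu-\sum_{j\notin I}d_jz_j\le-\sum_jd_j|u_j|.\tag{7}$$

All solutions considered in (3) therefore have $D\le L^2N$ throughout. Suprema over solutions refer to these.

**Lemma 1.** $\displaystyle E\sup\frac1{Nt}\int_0^t\sum_j|u_j|\,d\tau\le Ct^{-1/3}$ *for $t\ge1$.*

*Proof.* Let $n_0$ be the number of margins below $t^{-2/3}$. By the Cauchy–Schwarz inequality, their indices contribute at most $tL\sqrt{2Nn_0}$ to the integral. By (7), the others contribute at most $t^{2/3}L^2N/2$. Now use $E\sqrt{n_0}\le t^{-1/3}\sqrt N$. ∎

## 2. Sampling the variables of a quiet path.

Put $T=t^{1/4}$ and $R=R(T)$. Since $(e^{\tau H})_{jj}\ge\cos\tau\ge1/2$ for $0\le\tau\le1$,

$$1/(4T)\le R\le1.\tag{8}$$

Write $\langle\cdot\rangle$ for the average over $[0,T]$. For paths $X:[0,T]\to\mathbb R^I$, use the Hilbert norm $\|X\|=\langle|X|^2\rangle^{1/2}$.

Call a measurable function $u:[0,T]\to\mathbb R^N$ *small* if

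$$|u(\tau)|\le2L\sqrt N,\qquad \int_0^T\sum_j|u_j|\,d\tau\le NT^{-1/4}.$$

Its *response* is the path

$$\pi_u(\tau)=\int_0^\tau e^{(\tau-\sigma)H}\sum_ju_j(\sigma)a_j\,d\sigma .$$

A path is *quiet* if it has the form $X(\tau)=e^{\tau H}p_0+\pi_u(\tau)$ with $u$ small, and $|X(\tau)|\le L\sqrt N$ for all $\tau$. The class of quiet paths does not depend on the signs or margins.

**Lemma 2.** *There is a finite set $\Pi$ of paths, with $\log|\Pi|\le CNT^{-1/8}$, such that the response of every small $u$ lies within $T^{-1/8}\sqrt N$ of a member of $\Pi$.*

*Proof.* Let $\Pi$ be any finite set of such responses at mutual distances at least $T^{-1/8}\sqrt N$, and let $G$ be a standard normal vector in its span. The inner product of $G$ with $\pi_u$ is $\sum_j\int u_j(\sigma)G_j(\sigma)d\sigma$, where $G_j(\sigma)$ is the inner product of $G$ with the path $1_{\tau\ge\sigma}e^{(\tau-\sigma)H}a_j$. Each $G_j(\sigma)$ is a centered normal variable of variance at most 1.

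With $\Lambda=\sqrt{8\log T}$, we have $E(|G_j(\sigma)|-\Lambda)_+^2\le e^{-\Lambda^2/2}=T^{-4}$. Use $|G_j|\le\Lambda+(|G_j|-\Lambda)_+$, with the integral bound on $u$ for the first term and the pointwise bound for the second. The expected maximum over $\Pi$ is then at most

$$\Lambda NT^{-1/4}+T\cdot2L\sqrt N\cdot\sqrt N\,T^{-2}.$$

Sudakov's inequality gives $\log|\Pi|\le CNT^{-1/4}\log(2T)\le CNT^{-1/8}$. A maximal $\Pi$ has the required property. ∎

**Definition.** Let $s,M\ge1$. A differentiable function $\varphi$ is *$(s,M)$-regular* if $|\varphi'(x)|\le1+|x|$ and there is a continuous function $\psi$ such that, for $g$ standard normal and every real $x$,

$$E\,\psi(x+sg)=\varphi(x),\qquad \operatorname{Var}\psi(x+sg)\le M^2(1+x^2).$$

If $\varphi(x)$ is regular, so is $\varphi(-x)$. Put $\operatorname{cl}(x)=\min(1,\max(0,x))$ and

$$f_j(X)=\operatorname{cl}\langle\varphi(X_j)\rangle,\qquad j\in I.$$

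The next lemma says that no quiet path can make these numbers small on a random sample of indices and large on the rest. Its change of measure is borrowed from the PAC-Bayesian method; see [D] and [E].

**Lemma 3.** *Let $\varphi$ be $(s,M)$-regular and $0<\delta\le1$. Let $O$ contain each index of $I$ independently with probability $\delta/2$. For $h\in[0,1]^I$ put*

$$W(h)=\frac\delta4\sum_{j\in I}h_j-\sum_{j\in O}h_j .$$

*Then*

$$E\sup_{X\text{ quiet}}W(f(X))\le CN\big(s^{-2}+MR^{1/4}+R^{1/8}\big).$$

*Proof.* For fixed $h$, the inequality $1-e^{-h_j}\ge h_j/2$ gives

$$E\,e^{W(h)}=\prod_{j\in I}e^{\delta h_j/4}\Big[1-\frac\delta2(1-e^{-h_j})\Big]\le1.\tag{9}$$

Also $|W(h)-W(h')|\le\sum_j|h_j-h_j'|$.

For $w\in\mathbb R^I$ and $\pi\in\Pi$, define

$$h_j(w,\pi)=\operatorname{cl}\big\langle\psi\big((e^{\tau H}w)_j+\pi_j(\tau)\big)\big\rangle .$$

Let $g$ be a standard normal vector in $\mathbb R^I$, independent of $O$, and put

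$$Z=\sum_{\pi\in\Pi}E_g\exp W(h(sg,\pi)).$$

By (9), $E\log Z\le\log|\Pi|$. Translating the normal density gives, for all $p_0$ and $\pi$,

$$Z\ge E_g\exp\Big[W(h(p_0+sg,\pi))-\frac{p_0\cdot g}s-\frac{|p_0|^2}{2s^2}\Big].$$

By Jensen's inequality, therefore,

$$E_gW(h(p_0+sg,\pi))\le\log Z+|p_0|^2/(2s^2).\tag{10}$$

Let $X=e^{\tau H}p_0+\pi_u$ be quiet, so that $|p_0|\le L\sqrt N$. Choose $\pi\in\Pi$ by Lemma 2, and put $Y=e^{\tau H}p_0+\pi$. Then $\|Y\|\le(L+1)\sqrt N$, and

$$\sum_j|f_j(X)-f_j(Y)|\le\sum_j\big\langle|X_j-Y_j|(1+|X_j|+|Y_j|)\big\rangle\le CNT^{-1/8}.\tag{11}$$

It remains to compare $f(Y)$ with $h(p_0+sg,\pi)$. The variables $g_j(\tau)=(e^{\tau H}g)_j$ are standard normal, and the correlation of $g_j(\tau)$ with $g_j(\tau')$ is $(e^{(\tau-\tau')H})_{jj}$. The mean square of this correlation over $[0,T]^2$ is at most $2R_j$, where $R_j=\langle[(e^{\tau H})_{jj}]^2\rangle$ and $\sum_jR_j\le NR$.

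The variable $\langle\psi(Y_j+sg_j)\rangle$ has mean $\langle\varphi(Y_j)\rangle$. By Gebelein's inequality, followed by the Cauchy–Schwarz inequality on $[0,T]^2$, its variance is at most $\sqrt{2R_j}\,M^2\langle1+Y_j^2\rangle$. Hence

$$\begin{aligned}E_g\sum_j|h_j(p_0+sg,\pi)-f_j(Y)|&\le M\Big(\sum_j\sqrt{2R_j}\Big)^{1/2}\big(N+\|Y\|^2\big)^{1/2}\\&\le CMNR^{1/4}.\end{aligned}\tag{12}$$

By (10), (11) and (12), every quiet $X$ satisfies

$$W(f(X))\le\log Z+CN\big(s^{-2}+MR^{1/4}+T^{-1/8}\big).$$

Take expectations, and use Lemma 2 and (8). ∎

## 3. Proofs of Theorems A and B.

**Lemma 4.** *Let $\varphi$ be $(s,M)$-regular and $0<\delta\le1$. Suppose that, along every solution and for every $j\in I$, we have $\varphi(\pm\xi_j)\le1$, and also $\varphi(z_j-d_j)\le C\delta$ whenever $d_j\le\delta$. Then*

$$E\sup\frac1{Nt}\int_0^t\sum_{j\in I}\big[\varphi(\xi_j)+\varphi(-\xi_j)\big]d\tau\le C\delta+\frac C\delta\big(s^{-2}+MR^{1/4}+R^{1/8}\big).\tag{13}$$

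*Proof.* Divide $[0,t]$ into intervals of length $T$, with a shorter remainder. Call an interval good if $u$ is small on it. On a good interval $p$ is a quiet path, by (6). The fraction of $[0,t]$ not covered by good intervals is at most

$$T^{-3}+T^{5/4}\cdot\frac1{Nt}\int_0^t\sum_j|u_j|\,d\tau .$$

By Lemma 1 and (8), its supremum has expectation at most

$$CT^{-1/12}\le CR^{1/16}\le C(\delta+R^{1/8}/\delta).$$

The sum in (13) never exceeds $2N$, so these times contribute no more than is allowed.

Now let $O_\pm=\{j\in I:\varepsilon_j=\pm1,\ d_j\le\delta\}$. Apply Lemma 3 to the set $O_\pm$ and the function $\varphi(\pm x)$. Denote the corresponding numbers by $f_j^\pm$ and the suprema by $W_\pm$. For $j\in O_\pm$ we have $\pm\xi_j=z_j-d_j$, so that $f_j^\pm(p)\le C\delta$. Since $x\le\operatorname{cl}(x)$ for $x\le1$, every good interval of every solution satisfies

$$\sum_{j\in I}\langle\varphi(\pm\xi_j)\rangle\le\sum_{j\in I}f_j^\pm(p)\le\frac4\delta W_\pm+C|O_\pm| .$$

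The last expression does not depend on the solution or the interval. It is nonnegative, as the constant solution $\bar z$ shows. Lemma 3 and $E|O_\pm|\le\delta N/2$ bound its expectation, and (13) follows. ∎

**(a) The process with ceilings.** Take

$$\delta=R^{1/16},\qquad s=1/\delta,\qquad \varphi(x)=(x^2-2x)/8,\qquad\psi=\varphi-s^2/8 .$$

Then $\psi(x+sg)$ has mean $\varphi(x)$ and variance $[4s^2(x-1)^2+2s^4]/64$. So $\varphi$ is regular with $M=s^2=R^{-1/8}$. We have $\varphi\le1$ on $[-2,2]$ and $\varphi\le\delta$ on $[-\delta,2]$, so Lemma 4 applies. Here $\varphi(x)+\varphi(-x)=x^2/4$, and the right side of (13) is at most $CR^{1/16}$.

For corner indices $\xi_j^2\le2|u_j|$, and by Lemma 1 and (8) they contribute at most $Ct^{-1/3}\le CR$. Thus

$$E\sup\frac1{Nt}\int_0^tD\,d\tau\le CR^{1/16}.$$

Since $D$ does not increase, Theorem B follows. ∎

**(b) The process (1).** We may assume $R\le e^{-4}$, since $e_1\le L$ in any case. Take

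$$\delta=\big(\tfrac14\log(1/R)\big)^{-1/4},\qquad s=1/\delta .$$

Let $\zeta$ have density proportional to $(\sin(x/4)/x)^4$. Then $E|\zeta|$ is finite, and the characteristic function of $\zeta$ vanishes outside $[-1,1]$. Put $\varphi(x)=E\operatorname{cl}(-x+\delta\zeta)$. We have

$$0\le\varphi\le1,\qquad|\varphi'|\le1,\qquad|\varphi(x)-\operatorname{cl}(-x)|\le C\delta .$$

The Fourier transform of $\varphi$ is supported in $[-1/\delta,1/\delta]$, so Bernstein's inequality gives $|\varphi^{(l)}|\le\delta^{-l}$ for all $l$. As in statistical deconvolution, define

$$\psi=\sum_{l\ge0}\frac{(-s^2/2)^l}{l!}\,\varphi^{(2l)} .$$

Then $|\psi^{(l)}|\le M\delta^{-l}$ for all $l\ge0$, where $M=\exp(s^2/2\delta^2)=R^{-1/8}$. Integrating the Taylor series of $\psi$ term by term gives

$$E\psi(x+sg)=\sum_{l\ge0}\frac{(s^2/2)^l}{l!}\psi^{(2l)}(x)=\varphi(x).$$

So $\varphi$ is $(s,M)$-regular. Since $\varphi\le C\delta$ on $[-\delta,\infty)$, Lemma 4 applies. The right side of (13) is at most $C\delta$, because $R^{1/8}=\exp(-\delta^{-4}/2)\le C\delta^2$.

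Now $\varphi(x)+\varphi(-x)\ge\min(|x|,1)-C\delta$. Using Lemma 1 for the corner indices, we obtain

$$E\sup\frac1{Nt}\int_0^t\sum_{j=1}^N\min(|\xi_j|,1)\,d\tau\le C\delta .$$

Finally, $x^2\le\min(|x|,1)(1+x^2)$ and $D\le L^2N$. The Cauchy–Schwarz inequality gives $e_1(t)\le C\sqrt\delta$, which is Theorem A. ∎

## 4. Proofs of Theorems C and E.

Suppose that $p(\tau)=e^{\tau H}p_0$ satisfies

$$|a_j'p(\tau)|\le d_j\qquad(1\le j\le N,\ 0\le\tau\le t).\tag{14}$$

Extend $p$ by zero to the corner indices, and put $z=\bar z+Sp$. The interior variables stay in $[0,2]$. At a corner index the gradient is $-d_j-\varepsilon_ja_j'p\le0$. Hence $z$ solves both processes on $[0,t]$, with $D=|p_0|^2$. Since $|p_j|\le1$, we also have $D\le N$ and $\sum_j|z_j-\bar z_j|\ge D$. For both lower bounds it is therefore enough to find a long vector $p_0$ satisfying (14).

**(a) Concentrated frequencies.** We use normal measure as it is used in vector balancing [F].

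Let $V\subseteq\mathbb C^I$ be spanned by the eigenvectors belonging to an interval that attains $Q(t)$. Its complex dimension is $k=NQ(t)$. On $V$ we may write $H=i\omega+\Gamma/t$, with $\omega$ real and $\|\Gamma\|\le1$. Let $\alpha_j$ be the length of the projection of $a_j$ on $V$. Then $\sum_j\alpha_j^2\le2k$.

For $\lambda>0$, let $P$ be the set of $w\in V$ such that, for all $j$ and all $l\ge0$, the real and imaginary parts of $a_j'\Gamma^lw$ are at most $2^ld_j/(16\lambda)$ in absolute value. For $w\in P$ and $0\le\tau\le t$,

$$\lambda|a_j'e^{\tau H}w|\le\lambda\sum_{l\ge0}\frac{|a_j'\Gamma^lw|}{l!}\le\frac{e^2}8d_j\le d_j .$$

Thus both $\lambda\operatorname{Re}w$ and $\lambda\operatorname{Im}w$ may serve as $p_0$ in (14).

Give $V$ the standard normal measure of a real space of dimension $2k$. The function $\chi(x)=-\log\Pr(|g|\le x)$ is decreasing and integrable on $(0,\infty)$. By Šidák's inequality, $P$ has measure at least $e^{-U}$, where

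$$U=2\sum_{j:\,\alpha_j>0}\ \sum_{l\ge0}\chi\Big(\frac{2^ld_j}{16\lambda\alpha_j}\Big).$$

Since the margins are uniform,

$$EU\le64\lambda\sum_j\alpha_j\int_0^\infty\chi(x)\,dx\le C_1\lambda\sqrt{kN}.$$

Take $\lambda=\sqrt{k/N}/(2C_1)$. Then $U\le k$ with probability at least $1/2$.

On the other hand, the ball of radius $\sqrt k/2$ in $V$ has measure at most

$$(2\pi)^{-k}\,\frac{\pi^k(k/4)^k}{k!}\le(e/8)^k<e^{-k}.$$

When $U\le k$, therefore, $P$ contains a point $w$ outside this ball. One of $\lambda\operatorname{Re}w$ and $\lambda\operatorname{Im}w$ then has squared length at least $\lambda^2k/8=Q(t)^2N/(32C_1^2)$. This proves Theorem C. ∎

**(b) Localized motions.** Let $A_\infty$ be the doubly infinite matrix given by (4). Call $l$ *central* if $\sqrt k<l<k-\sqrt k$. For central $l$, the $(j,l)$ entries of $A^r$ and $A_\infty^r$ agree when $r<\max(\sqrt k,|j-l|)$. Hence, for fixed $t$,

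$$\sum_{j=1}^k(1+|j-l|)^2\max_{0\le\tau\le t}\big|(e^{i\tau A}-e^{i\tau A_\infty})_{jl}\big|\le4\sum_{r\ge\sqrt k}(1+r)^3\frac{t^r}{r!}\to0.\tag{15}$$

Since $A$ is symmetric, we may combine the two halves of $p$ as the real and imaginary parts of a vector in $\mathbb C^k$. Then $e^{\tau H}$ acts as $e^{i\tau A}$.

If $\gamma=0$, (15) shows that the sequence is homogeneous, and that $\mu$ is the distribution of $\pm(3+2\cos\theta)/6$ with $\theta$ uniform. This has no atom, and Theorem D applies.

If $\gamma>0$, the diagonal entries are independent with a common bounded density of compact support. The theorem of Kunz and Souillard [14] then states that

$$E\sup_\tau\big|(e^{i\tau A_\infty})_{jl}\big|\le C_\gamma e^{-|j-l|/C_\gamma}.$$

Put $b_{jl}=\max_{0\le\tau\le t}|(e^{i\tau A})_{jl}|$. By (15) there is a constant $C_2$, depending only on $\gamma$, such that

$$\sum_j(1+|j-l|)^2\,Eb_{jl}\le C_2$$

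for all central $l$, once $k$ is large enough for the given $t$.

Let $d_j^*$ be the smaller of the margins of $x_j$ and $y_j$, and put $\lambda=1/(16C_2)$. Let $J$ be the set of central $l$ such that

$$4\lambda(1+|j-l|)^2\,b_{jl}\le d_j^*\qquad\text{for all }j .$$

The margins are independent of $v$, and $\Pr(d_j^*<x)\le2x$. So a central $l$ fails to belong to $J$ with probability at most $8\lambda C_2=1/2$.

Start from the vector equal to $\lambda$ on $J$ and zero elsewhere. Up to time $t$, its $j$th coordinate has modulus at most

$$\lambda\sum_{l\in J}b_{jl}\le\frac{d_j^*}4\sum_l(1+|j-l|)^{-2}\le d_j^* .$$

Thus (14) holds. For large $k$ we have $E|p_0|^2=\lambda^2E|J|\ge\lambda^2k/3$. Since $N=2k$, Theorem E holds with $\beta=\lambda^2/6$. ∎
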